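# Instance-Optimal Bandit Learning under Hidden Adversarial Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandits with adversarial scaling, arm $a$ has mean reward $q_t\theta_a$ in round $t$. The qualities $\theta_a$ are fixed, while the demand $q_t$ is chosen by an adaptive adversary and is never revealed. Lykouris, Mirrokni and Paes Leme introduced this model and proved regret $O(\sum_a\log(KT)/\Delta_a)$. We determine the optimal regret, including its leading constant. Normalize $\max_a\theta_a=1$, put $\Delta_a=1-\theta_a$, and let $Q$ bound the total demand. If the best arm is unique, the optimal regret is
$$(1+o(1))\sum_{a:\Delta_a>0}\frac{\Delta_a}{\Delta_a+\theta_a\ln\theta_a}\,\ln Q,$$
however many rounds are played. One policy attains this bound, has minimax regret $O(\sqrt{KQ})$, and matches the Lai–Robbins constant on Bernoulli bandits with constant demand $q<1$. We also obtain the exact constants for every structured class of quality vectors, with no regularity assumption on the class.

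## 1 Introduction

The rewards of an online service often depend on two factors. One is the quality of the chosen option, such as an advertisement. The other is the current demand, such as the user's willingness to click on anything. Quality is stable, but demand fluctuates and is hard to measure. Bandits with adversarial scaling [1] model this by multiplying all mean rewards by a hidden factor that an adversary controls.

The first difficulty is that sample averages no longer compare arms. An arm may look poor only because it was tried when demand was low. An adaptive adversary can arrange this whenever exploration is predictable.

The second difficulty is that the number of rounds $T$ no longer measures what is at stake. If $q_t=1/t$, the total demand is about $\ln T$, so every policy has regret $O(\log T)$. A useful guarantee must depend on the total demand, which the learner cannot see.

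The third difficulty is sharpness. For stationary bandits the optimal regret is known with its exact constant [2], [3]. To our knowledge, no such result was known under adversarial scaling. Nor was it known whether robustness to scaling must cost something on stationary instances.

This paper answers both questions. Our policies randomize in every round and measure time in clicks. The identity of the arm that earns the next click has a law that does not depend on demand. We use this to build tests that are valid against every adversary, and we commit to an arm for a number of clicks exponential in the evidence for it. The contributions are as follows.

- We give an efficient policy with regret $O(\min\{\sqrt{KQ},\ \sum_{a:\Delta_a>0}\Delta_a^{-1}\ln(e+Q/K)\})$, with no dependence on $T$ (Theorem 1).
- For every class of quality vectors, we identify the optimal coefficient of $\ln Q$ against adaptive demand, with matching upper and lower bounds (Theorems 2 and 3).
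- The policy attaining that coefficient keeps the $O(\sqrt{KQ})$ bound. It also attains the optimal stationary coefficient at every constant demand in $(0,1)$, so robustness costs nothing to first order.

## 2 Related Work

**Bandits with Time-Varying Demand.** The closest work is [1]. It proves regret $O(\sum_a\log(KT)/\Delta_a)$ for an elimination method, and $O(K\log T/\Delta_{\min})$ for the log-barrier method of [4]. Lyu and Cheung [5] study demand-scaled rewards under budgets, with demand observed after each round. These bounds depend on the number of rounds and do not identify a leading constant.

**Instance-Optimal Bandits.** Lai and Robbins [2] found the optimal constant for stationary bandits, and Graves and Lai [3] did so for structured problems. General algorithms appear in [6], [7], under regularity conditions. Simultaneous minimax and asymptotic optimality appears in [8]. Our cycle of estimating, designing and testing follows this tradition, which goes back to Chernoff [9]. All of these works assume fixed reward laws.

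**Adaptive Adversarial Bandits.** Our base learner is a variant of INF [10], analyzed by the self-bounding method of [4], [11]. To handle tied arms we compare it with a learner restricted to the best arms, an idea due to Ito [12]. The reward-dependent bounds of [10] already give the order $\sqrt{KQ}$ when $Q$ is known, so we do not claim that rate by itself as new. These methods do not give the exact constants sought here.

**Inference under an Unknown Time Effect.** Conditioning on an event to remove an unknown rate is the idea of Cox's partial likelihood [13]. Lindon and Malek [14] use it for sequential experiments with multiplicative time effects. Updating only after rewards is the reward-inaction principle of learning automata [15]. Lemma 4 uses a known projection argument for convex hypotheses [16], [17]. We use these tools to obtain optimal regret under adaptive allocation.

## 3 System Model

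There are $K\ge2$ arms with an unknown quality vector $\theta\in[0,1]^K$. We normalize $\max_a\theta_a=1$ by absorbing the scale into the demand. The learner knows an arbitrary set $\Theta$ of normalized vectors that contains $\theta$. The problem is *unstructured* if $\Theta$ contains all normalized vectors. Write $\Delta_a=1-\theta_a$ and $H=\sum_{a:\Delta_a>0}1/\Delta_a$.

**Demand and Feedback.** In round $t\le T$, the adversary chooses $q_t\in[0,1]$ and, for each arm $a$, a reward law on $[0,1]$ with mean $q_t\theta_a$. It knows $\theta$, the policy and the entire past. The learner then draws $A_t$ from a distribution of its choice and observes only the reward $X_t$ of that arm. It is not told $T$, the demands or their sum.

**Objective.** The regret is $\mathbb E\sum_{t\le T}q_t\Delta_{A_t}$. We measure it in two ways.

- $R(\theta,Q)$ is its supremum over all $T$ and all adversaries with $\sum_{t\le T}q_t\le Q$ almost surely.
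- For $q\in(0,1)$, $R_q(\theta,Q)$ is its value when $q_t\equiv q$, rewards are Bernoulli and $T=\lfloor Q/q\rfloor$.

A policy is *consistent* if $R(\lambda,Q)=o(Q^\gamma)$ for all $\lambda\in\Theta$ and $\gamma>0$.

## 4 Click-Time Formulation with General Structure

**Clicks.** After round $t$ the learner declares a *click* with probability $X_t$. The *label* of the click is $A_t$. The *outcome* of the round is the pair formed by $A_t$ and the click indicator. For a distribution $p$ on arms and a mean vector $\mu$, define
$$P_{p,\theta}(a)=\frac{p_a\theta_a}{\langle p,\theta\rangle},\qquad g(p,\theta)=\frac1{\langle p,\theta\rangle}-1,$$
$$O_{p,\mu}(a,1)=p_a\mu_a,\qquad O_{p,\mu}(a,0)=p_a(1-\mu_a).$$

Our policies draw a fresh arm in every round, change their distribution $p$ only after clicks, and always have $\langle p,\theta\rangle>0$. Call such a policy *click-paced*. The *cost* of a click collected under $p$ is $g(p,\theta)$.

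For the analysis, we continue the game forever after round $T$ with demand $1$, or with demand $q$ when studying $R_q$. Every wait for a click then ends almost surely.

**Lemma 1 (Change of Clock).** For a click-paced policy, given the history up to a click, the next label has law $P_{p,\theta}$, where $p$ is the distribution then in use. If the total demand up to round $T$ is at most $Q$, the regret is at most $1$ plus the expected cost of the first $\lceil2Q\rceil$ clicks.

*Proof.* Let $e$ be the conditional expected demand from now until the next click, including the round of that click. Each such round produces a click with label $a$ with probability $q_tp_a\theta_a$. So the next label is $a$ with probability $e\,p_a\theta_a$. Summing over $a$ gives $e=1/\langle p,\theta\rangle$. This proves the first claim, and shows that the expected regret during the wait is $e\langle p,\Delta\rangle=g(p,\theta)$.

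If $N_t$ counts the clicks up to round $t$, then $2^{N_t}\exp(-\sum_{s\le t}q_s)$ is a supermartingale. Hence $\Pr(N_T\ge2Q)\le\exp(Q)4^{-Q}$. The regret incurred by round $T$ after click $\lceil2Q\rceil$ is therefore at most $Q\exp(Q)4^{-Q}\le1$. ∎

**Benchmark.** For $c\in[0,1)$, $x\in[0,1]$ and $y\ge0$, let
$$d_c(x,y)=\int_x^y\frac{z-x}{z(1-cz)}\,dz,$$
with $d_c(x,y)=\infty$ if $cy\ge1$. Thus $d_0(x,y)=x\ln(x/y)-x+y$ is the Poisson divergence. For $c>0$, $d_c(x,y)=\mathrm{kl}(cx,cy)/c$, where $\mathrm{kl}$ is the Bernoulli divergence.

Let $\mathrm{Alt}(\ell)=\{\lambda\in\Theta:0<\lambda_\ell<1\}$. If $\theta$ has a unique best arm $a^*$, define
$$C_c(\theta)=\inf\Big\{\sum_{a\ne a^*}w_a\Delta_a\ :\ w_a>0,\ \ \sum_{a\ne a^*}w_a\,d_c\Big(\theta_a,\frac{\lambda_a}{\lambda_{a^*}}\Big)\ge1\ \ \forall\lambda\in\mathrm{Alt}(a^*)\Big\}.\tag{1}$$
We will show that $C_0$ governs adversarial demand and $C_q$ governs constant demand $q$.

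**Lemma 2 (Unstructured Case).** We have $C_c(\theta)\le\sum_{a\ne a^*}\Delta_a/d_c(\theta_a,1)$, with equality in the unstructured problem.

*Proof.* Each alternative has an arm $a\ne a^*$ with $\lambda_a/\lambda_{a^*}>1$. Hence $w_a=1/d_c(\theta_a,1)$ is feasible. In the unstructured problem, raise $\theta_a$ to $1+\zeta$ and renormalize. This alternative forces $w_ad_c(\theta_a,1+\zeta)\ge1$. Let $\zeta\downarrow0$. ∎

**Information per Click.** Let $p$ have positive entries, and let $x$ be a normalized vector whose first maximizer is $\ell$. Define
$$I_0(p,x,\lambda)=\mathrm{KL}(P_{p,x}\|P_{p,\lambda}),\qquad I_c(p,x,\lambda)=\min_{q\in[0,1]}\frac{\mathrm{KL}(O_{p,cx}\|O_{p,q\lambda})}{c\langle p,x\rangle}\quad(0<c\le1),$$
$$J_c(p,x)=\min\Big\{1,\ \inf_{\lambda\in\mathrm{Alt}(\ell)}I_c(p,x,\lambda)\Big\}.$$
An empty infimum is $\infty$. The chain rule, applied to the click indicator, gives $I_c\ge I_0$ and hence $J_c\ge J_0$.

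**Lemma 3 (Near-Optimal Design).** Suppose $\theta$ has a unique best arm. For $c\in[0,1)$ and $\delta>0$, some $p^\circ$ with positive entries satisfies $J_c(p^\circ,\theta)\ge g(p^\circ,\theta)/(C_c(\theta)+\delta)$.

*Proof.* Take $w$ feasible in (1) with value at most $C_c(\theta)+\delta/2$. Extend it by $w_{a^*}=W\ge1$, and let $p^\circ\propto w$. Then $g(p^\circ,\theta)=\langle w,\Delta\rangle/\langle w,\theta\rangle$. For $\lambda\in\mathrm{Alt}(a^*)$ and $y=\lambda/\lambda_{a^*}$,
$$\langle w,\theta\rangle\, I_c(p^\circ,\theta,\lambda)=\inf_{b>0}\Big[W d_c(1,b)+\sum_{a\ne a^*}w_ad_c(\theta_a,by_a)\Big].\tag{2}$$
For $c>0$ this is the substitution $q\lambda=cby$. For $c=0$ it follows by inserting the minimizer $b=\langle w,\theta\rangle/\langle w,y\rangle$.

Fix $\zeta>0$. Choose $1<Y<Y'$ with $cY'<1$ and $w_ad_c(\theta_a,Y)\ge1$ for all $a\ne a^*$. On $(0,Y']$, the derivative of $d_c(\theta_a,z)$ with respect to $\ln z$ has absolute value at most $\Lambda=Y'/(1-cY')$. Choose $s>0$ with $e^sY\le Y'$ and $\Lambda s\sum_{a\ne a^*}w_a\le\zeta$. Finally choose $W$ so that $Wd_c(1,b)\ge1$ whenever $|\ln b|>s$.

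The bracket in (2) is at least $1$ if $|\ln b|>s$, or if $by_a>Y$ for some $a\neq a^*$. Otherwise $d_c(\theta_a,by_a)\ge d_c(\theta_a,y_a)-\Lambda s$ for each $a\ne a^*$, so feasibility makes the bracket at least $1-\zeta$. Since $\langle w,\theta\rangle\ge1$, we get $J_c(p^\circ,\theta)\ge(1-\zeta)/\langle w,\theta\rangle$. Take $\zeta$ small. ∎

## 5 Algorithm Design

The base learner, Click-INF, provides the finite-time bounds. The full policy, Click-Certify, interrupts it with tests and commits to an arm when the evidence permits.

### 5.1 Base Learner

For $m\ge0$, put $\beta_m=25\sqrt{m+K}$ and $\phi_m=32/\beta_m^2$.

**Algorithm 1 (Click-INF).** Start with $S=0\in\mathbb R^K$. For $m=1,2,\dots$:

1. Let $u$ maximize $\langle u,S\rangle+2\beta_m\sum_a\sqrt{u_a}$ over distributions on arms.
2. Play $p_a=(1-K\phi_m)u_a+\phi_m$ until a click occurs.
3. If its label is $a$, add $1/p_a$ to $S_a$.

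### 5.2 Evidence under Hidden Demand

A *test* of arm $\ell$ plays a fixed distribution $p$ with positive entries until it has collected $N$ clicks. Let $t$ be its length in rounds, $\tau$ the empirical law of its labels, and $\omega$ the empirical law of its outcomes. Define
$$s'=N\inf_{\lambda\in\mathrm{Alt}(\ell)}\mathrm{KL}(\tau\|P_{p,\lambda}),\qquad s''=t\inf_{\lambda\in\mathrm{Alt}(\ell),\,q\in[0,1]}\mathrm{KL}(\omega\|O_{p,q\lambda}),$$
except that $s''=0$ if $t>N^2$. The *score* of the test is $s=\min\{N,\max\{s',s''\}\}\ge0$. The term $s''$ captures the extra information carried by rounds without a click.

**Lemma 4 (Validity of the Score).** If $\theta\in\mathrm{Alt}(\ell)$, then against every adversary, $\mathbb E[e^s\mid\text{history before the test}]\le(N+1)^{6K}$.

*Proof.* Consider $k$ observations from an alphabet of size $M$, each with conditional law in a compact convex set $\mathcal P$. Put $F(\rho)=\min_{P\in\mathcal P}\mathrm{KL}(\rho\|P)$. We claim that their empirical law $\hat\rho$ satisfies $\Pr(\hat\rho=\rho)\le e^{-kF(\rho)}$.

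If $F(\rho)=\infty$, convexity implies that some symbol in the support of $\rho$ has probability zero under all of $\mathcal P$, and the claim holds. Otherwise let $P^\circ$ be a minimizer. First-order optimality gives $\sum_{z:\rho(z)>0}P(z)\rho(z)/P^\circ(z)\le1$ for all $P\in\mathcal P$. So the product of the ratios $\rho/P^\circ$ over the observations, taken as zero off the support of $\rho$, is a nonnegative supermartingale. It equals $e^{kF(\rho)}$ when $\hat\rho=\rho$, and Markov's inequality proves the claim. Summing over empirical laws gives
$$\mathbb E\,e^{kF(\hat\rho)}\le(k+1)^M.$$

Apply this to the $N$ labels with $\mathcal P=\{P_{p,\theta}\}$, using Lemma 1. For each $k\le N^2$, also apply it to the first $k$ outcomes with the segment $\mathcal P=\{O_{p,q\theta}:q\in[0,1]\}$, padding with draws from $O_{p,\theta}$ if the test has ended. Since $\theta\in\mathrm{Alt}(\ell)$,
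$$\mathbb E\,e^s\le(N+1)^K+N^2(N^2+1)^{2K}\le(N+1)^{6K}.\qquad∎$$

### 5.3 Algorithm Description

Each stage designs its test as if the recently estimated demand will persist. If the score falls short of the prediction, the next few stages use the design for $c=0$, which does not rely on a demand estimate. Put $\varepsilon_i=1/\ln(i+2)$.

**Algorithm 2 (Click-Certify).** Set $V(a)=0$ for all arms. For stages $i=1,2,\dots$:

1. **Wait.** While the total number of clicks is below $K2^i$, run Algorithm 1. It resumes where it stopped and uses only its own clicks.
2. **Estimate.** Play uniformly for $i^2$ clicks. Let $t$ be the number of rounds used and $n_a$ the number of labels $a$. Let $\ell_i$ be the first maximizer of $n_a$. Set $x_a=n_a/n_{\ell_i}$ and $\hat q=\min\{1,Kn_{\ell_i}/t\}$. If a stage in $[i-\sqrt i,i)$ was short, *reset* $\hat q$ to $0$.
3. **Design.** Among distributions with all entries at least $\varepsilon_i/K$, choose $p^i$ that maximizes $J_{\hat q}(p,x)/g(p,x)$ up to a factor $1-\varepsilon_i$. If $x$ is constant, take $p^i$ uniform.
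4. **Test.** Test $\ell_i$ with distribution $p^i$ and $i^3$ clicks, obtaining the score $s_i$. Add $s_i-6K\ln(i^3+1)$ to $V(\ell_i)$. The stage is *short* if $s_i<i^3(J_{\hat q}(p^i,x)-i^{-1/5})$.
5. **Commit.** Play $\ell_i$ for $L_i=\lfloor e^{V(\ell_i)}/i^4\rfloor$ clicks.

Arm $\ell_i$ has produced a click, so $\theta_{\ell_i}>0$ and the policy is click-paced. In stage $i$, estimation costs at most $Ki^2$ and the test costs at most $Ki^3/\varepsilon_i$.

## 6 Main Results

We start with three auxiliary lemmas. They control the base learner, the commitments and the tests.

**Lemma 5 (Cost of the Base Learner).** Run Algorithm 1 alone or inside Algorithm 2. Let $G$ be the expected cost of those among the first $n$ clicks that it collects. Then, with a universal constant,
$$G=O\big(\min\{K+\sqrt{Kn},\ H\ln(e+n/K)\}\big).$$

*Proof.* Let $B$ be the set of best arms and $U$ its complement, which we may assume is nonempty. For a set $A$ of arms, let $\Phi_A(S,\beta)$ be the maximum of $\langle u,S\rangle+2\beta\sum_a\sqrt{u_a}$ over distributions on $A$. The maximizer is $u_a=\beta^2/(\nu-S_a)^2$ for $a\in A$, with a normalizing constant $\nu$.

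Write $u$ for the maximizer over all arms and $v$ for the maximizer over $B$. Adding arms increases $\nu$, so $u_a\le v_a$ on $B$. Our potential is $D=\Phi_{[K]}-\Phi_B\ge0$. With $\sigma=\sum_{a\in U}\sqrt{u_a}\le\sqrt K$, the envelope theorem gives
$$\nabla_SD=u-v,\qquad\partial_\beta D\le2\sigma.$$
Below, $\nu$ refers to $u$, and $r_a=\nu-S_a=\beta/\sqrt{u_a}$.

**Step 1: One click changes the weights little.** Fix $m$ and drop it from the notation. Since $K\phi\le0.052$, we have $p_a\ge u_a/2+\phi\ge8\sqrt{u_a}/\beta$. Hence $1/p_a\le\min\{2/u_a,\ r_a/8\}$.

Increase $S_a$ by $z\in[0,1/p_a]$. Differentiating the normalization gives
$$\nu'=\frac{u_a^{3/2}}{\sum_bu_b^{3/2}}\in[0,1],\qquad u_a'=\frac2\beta u_a^{3/2}(1-\nu').\tag{3}$$
So $r_a$ decreases by at most $r_a/8$, and every other $r_b$ increases by the same amount $\xi\le z$.

We claim $\xi\le\min_br_b/8$. This is immediate if $a$ has the largest weight $u_{\max}$. Otherwise, if the claim failed, the heaviest arm would lose more than $(17/81)u_{\max}$. But all lost weight goes to $a$, which gains at most
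$$u_a\big((1-z/r_a)^{-2}-1\big)\le\frac{5u_az}{2r_a}\le\frac{5\sqrt{u_a}}\beta\le\frac{5\sqrt K\,u_{\max}}\beta\le\frac{u_{\max}}5.$$
This proves the claim. Along the path, $u_a$ therefore grows by a factor of at most $(8/7)^2$. Every other weight decreases, and keeps at least a fraction $(8/9)^2$ of its value.

**Step 2: Curvature.** If $a\in U$, then (3) and Step 1 give $D''\le3u_a^{3/2}/\beta$, with $u_a$ evaluated at $z=0$.

Now let $a\in B$. At a point of the path, put $x=u_a^{3/2}$, $X=\sum_{b\in B}u_b^{3/2}$ and $Z=\sum_{b\in U}u_b^{3/2}$. The function $f(x,y)=xy/(x+y)$ is nondecreasing in both arguments. Using (3), its analogue for $v$, and $u\le v$ on $B$,
$$\frac\beta2D''\le f(x,X-x+Z)-f(x,X-x)=\frac{x^2Z}{X(X+Z)}\le\frac{x^2Z^{1/3}}{X^{4/3}}.$$
We have $Z^{1/3}\le\sigma$ and $X^{4/3}\ge\sum_{b\in B}u_b^2$. Since $(8/7)^6(9/8)^4<4$, Step 1 yields
$$D''\le\frac{8\sigma u_a^3}{\beta\sum_{b\in B}u_b^2},$$
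with the right side evaluated at $z=0$.

**Step 3: Drift.** Write $g=g(p,\theta)$. By Lemma 1, the label is $a$ with probability $(1+g)p_a\theta_a$. The expected first-order change of $D$ is
$$(1+g)\langle u-v,\theta\rangle=-(1+g)\langle u,\Delta\rangle\le-g+(1+g)\phi|U|,$$
where we used $g=(1+g)\langle p,\Delta\rangle$. By Step 2 and $p_a\ge u_a/2$, the expected Taylor remainder is at most $11(1+g)\sigma/\beta$. Since $\phi|U|+11\sigma/\beta\le0.052+0.44<1/2$, the expected change of $D$ at the $m$-th click is at most
$$-g_m/2+\phi_m|U|+11\sigma_m/\beta_m.\tag{4}$$

**Step 4: Raising $\beta$.** Before the $m$-th click, $\beta$ rises from $\beta_{m-1}$ to $\beta_m$ with $S$ fixed. Here $d\nu/d\beta=1/\sum_bu_b^{3/2}\le\sqrt K$. So each $r_a$ increases by at most $\sqrt K(\beta_m-\beta_{m-1})\le25/2\le r_a/2$. Throughout the increase, $\sqrt{u_a}$ is therefore at most $3/2$ times its final value. Thus $D$ rises by at most
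$$3\sigma_m(\beta_m-\beta_{m-1})\le75\sigma_m/\sqrt{m+K}.\tag{5}$$

**Step 5: Summation.** Initially $D(0,\beta_0)=2\beta_0(\sqrt K-\sqrt{|B|})\le50|U|$. Set $g_m=\sigma_m=0$ if the $m$-th click of Algorithm 1 is not among the first $n$ clicks. Whether a click belongs to Algorithm 1 is known when the wait for it begins, so (4) and (5) telescope in expectation. With $\Lambda=\ln(1+n/K)\ge\sum_{m\le n}1/(m+K)$, we obtain
$$G\le100|U|+|U|\Lambda+151\sum_{m\le n}\frac{\mathbb E\,\sigma_m}{\sqrt{m+K}}.$$
The bounds $\sigma_m\le\sqrt K$ and $K\Lambda\le\sqrt{Kn}$ give the first claim.

For the second, Cauchy–Schwarz gives $\sigma_m^2\le H\langle u,\Delta\rangle\le2Hg_m$. The last sum is then at most $\sqrt{2H\Lambda G}$. Since $G$ is finite and $|U|\le H$, solving for $G$ gives $G=O(H(1+\Lambda))$. ∎

**Lemma 6 (Cost of Commitments).** For every $\theta\in\Theta$ and every adversary, the expected total cost of all commitments is at most $2K$.

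*Proof.* Only arms with $0<\theta_a<1$ contribute. Fix one, so that $\theta\in\mathrm{Alt}(a)$, and let $V_i(a)$ be the value of $V(a)$ after stage $i$. By Lemma 4, the conditional mean of $e^{V_i(a)}$ at the start of test $i$ is at most $e^{V_{i-1}(a)}$. In particular $\mathbb E\,e^{V_i(a)}\le1$.

Arm $a$ can equal $\ell_i$ only if it labels one of the $i^2$ estimation clicks. Given the history before stage $i$, this has probability at most $i^2\theta_a$. Hence
$$\mathbb E\big[\mathbf 1\{\ell_i=a\}L_i\big]\le\theta_a/i^2.$$
Each click on $a$ costs at most $1/\theta_a$. Sum over $i$ and $a$. ∎

For the next lemma, fix $\theta\in\Theta$ with a unique best arm, and fix $\delta>0$. We treat two cases together: **$c=0$ means an arbitrary adversary, and $c\in(0,1)$ means constant demand $c$.** Write $C=C_c(\theta)$. Implicit constants may depend on $\theta,\Theta,c,\delta$, but not on the adversary or on $T$.

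Call stage $i$ *typical* if, in both its estimation and its test, every label frequency is within a factor $1\pm i^{-1/4}$ of its probability. When $c>0$, we require the same of every outcome frequency.

**Lemma 7 (Typical Stages).** There is a deterministic $i_0$ such that the following hold for all $i\ge i_0$.

(a) Stage $i$ is typical with probability at least $1-\exp(-i^{5/4})$.

(b) A typical stage has $\ell_i=a^*$. It is not short if $c>0$ or if $\hat q$ was reset.

(c) Suppose stage $i$ is typical and not short, and that $c=0$ or $\hat q$ was not reset. Then $s_i\ge i^3g(p^i,\theta)/(C+2\delta)$.

*Proof.* Put $\kappa=i^{-1/4}$.

(a) Given the history before a phase, its labels are i.i.d. by Lemma 1. There are at least $i^2$ of them, and each nonzero label probability is $\Omega(1/\ln i)$. The multiplicative Chernoff bound gives failure probability $\exp(-\Omega(i^{3/2}/\ln i))$.

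If $c>0$, the outcomes of a phase form an initial segment of an i.i.d. sequence whose nonzero probabilities are also $\Omega(1/\ln i)$. A union bound over all lengths $t\ge i^2$ gives the same estimate.

(b) We use the following fact, where $h$ is the binary entropy:
$$P\ge(1-\eta)P'\ \Longrightarrow\ \mathrm{KL}(P\|\tilde P)\ge(1-\eta)\mathrm{KL}(P'\|\tilde P)-h(\eta)\quad\text{for all }\tilde P.\tag{6}$$
To see it, write $P=(1-\eta)P'+\eta P''$. Cross-entropy is linear, and the entropy of this mixture exceeds the average entropy by at most $h(\eta)$. Then drop the term $\eta\,\mathrm{KL}(P''\|\tilde P)\ge0$.

Write $\approx$ for entrywise equality up to a factor $1\pm O(\kappa)$. In a typical stage $x\approx\theta$, so $\ell_i=a^*$ for large $i$. Also $\tau\approx P_{p^i,\theta}\approx P_{p^i,x}$. Applying (6) to $s'$ gives
$$s_i\ge i^3\big(J_0(p^i,x)-O(\kappa\ln i)\big).$$
So the stage is not short if $\hat q$ was reset.

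Now let $c>0$, with no reset. Then $\hat q\approx c$. Since $c<1$, we get $\omega\approx O_{p^i,c\theta}\approx O_{p^i,\hat qx}$. The test therefore has length $t\approx i^3/(\hat q\langle p^i,x\rangle)=O(i^3\ln i)$, which is at most $i^6$ for large $i$. Applying (6) to $s''$ gives
$$s_i\ge i^3\big(J_{\hat q}(p^i,x)-O(\kappa\ln^2i)\big).$$
Since $\kappa\ln^2i=o(i^{-1/5})$, this stage is not short either.

(c) Let $p^\circ$ be given by Lemma 3. It is allowed in the design step for large $i$. We have $J_{\hat q}(p^\circ,x)\ge J_c(p^\circ,\theta)-o(1)$. For $c=0$ this follows from $J_{\hat q}\ge J_0$ and (6). For $c>0$ it follows from $O_{p^\circ,\hat qx}\approx O_{p^\circ,c\theta}$ and (6). Also $g(p^\circ,x)\to g(p^\circ,\theta)>0$. The design step thus ensures
$$\frac{J_{\hat q}(p^i,x)}{g(p^i,x)}\ge\frac1{C+\delta}-o(1).$$
The lower bound on the entries of $p^i$ gives
$$g(p^i,\theta)=\Omega(1/\ln i),\qquad|g(p^i,x)-g(p^i,\theta)|=O(\kappa\ln i).\tag{7}$$
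Since the stage is not short, $s_i/i^3\ge J_{\hat q}(p^i,x)-i^{-1/5}$. By (7), this is at least $g(p^i,\theta)/(C+2\delta)$ for large $i$. ∎

We can now state the finite-time guarantees.

**Theorem 1 (Horizon-Free Regret).** For all $\theta\in\Theta$ and $Q>0$, Algorithm 1 satisfies
$$R(\theta,Q)=O\big(\min\{\sqrt{KQ},\ H\ln(e+Q/K)\}\big),$$
and Algorithm 2 satisfies
$$R(\theta,Q)=O\big(\min\{\sqrt{KQ},\ H\ln(e+Q/K)+K\ln^5(e+Q/K)\}\big).$$
The constants are universal, and the best arm need not be unique. In particular, both policies are consistent.

*Proof.* If $H=0$ there is no regret. Otherwise $H\ge1$, and we apply Lemma 1 with $n=\lceil2Q\rceil$. Lemma 5 bounds the cost of Algorithm 1.

In Algorithm 2, stage $i$ reaches its estimation step within $n$ clicks only if $K2^i\le n$. All estimation and testing therefore costs $O(K\ln^5(e+n/K))$. Lemma 6 bounds the commitments.

For $Q\ge K$, all these costs are $O(\sqrt{KQ})$. For $Q<K$, use $R(\theta,Q)\le Q\le\sqrt{KQ}$. ∎

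The next theorem gives the exact asymptotics.

**Theorem 2 (Instance-Optimal Regret).** Let $\Theta$ be arbitrary, and let $\theta\in\Theta$ have a unique best arm. Algorithm 2 satisfies
$$\limsup_{Q\to\infty}\frac{R(\theta,Q)}{\ln Q}\le C_0(\theta),\qquad\limsup_{Q\to\infty}\frac{R_q(\theta,Q)}{\ln Q}\le C_q(\theta)\quad\text{for every }q\in(0,1).$$

*Proof.* We use the setting of Lemma 7 and enlarge $i_0$ when needed. By Lemma 1, it suffices to bound the expected cost of the first $n=\lceil2Q\rceil$ clicks.

Let $I$ be the least index at least $i_0$ from which all stages are typical. Lemma 7(a) gives $\Pr(I>i)\le\sum_{j\ge i}\exp(-j^{5/4})$ for $i\ge i_0$. Hence $\mathbb E\,2^{8I}=O(1)$, uniformly over adversaries.

**Few stages are short.** If $c>0$, no stage $i\ge I$ is short, so no stage $i\ge2I$ has a reset.

If $c=0$, a short stage $j\ge I$ had no reset, by Lemma 7(b). Any earlier short stage $j'$ then satisfies $j-j'>\sqrt j$, so $\sqrt j-\sqrt{j'}>1/2$. In both cases, at most $2\sqrt i+1$ stages in $[I,i]$ are short.

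**Evidence grows at the optimal rate.** Call stage $j$ *good* if $j\ge2I$ and it is not short. Lemma 7(c) applies to every good stage. Let
$$\Gamma_i=\sum_{\text{good }j\le i}j^3g(p^j,\theta)$$
be the cost of the good tests up to stage $i$. Since scores are nonnegative,
$$V_i(a^*)\ge\frac{\Gamma_i}{C+2\delta}-O(i\ln i).$$
For $i\ge4I$, all but $O(\sqrt i)$ stages in $(i/2,i]$ are good, so (7) gives $\Gamma_i=\Omega(i^4/\ln i)$. Since also $\ell_i=a^*$,
$$\ln L_i\ge\frac{\Gamma_i}{C+3\delta}\ge\ln(K2^{i+1})\qquad\text{for all }i\ge4I.\tag{8}$$

**Cost of waiting.** By (8), the waiting step is empty in every stage after $4I$. So Algorithm 1 collects at most $K2^{4I}$ clicks. Its $m$-th click costs at most $1/\phi_m=O(m+K)$. The total is $O(2^{8I})$, which has bounded expectation.

**Cost of estimation and testing.** Let $M$ be the last stage whose estimation begins before click $n$. If $M\le4I$, this cost is $O(I^5)$.

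Otherwise the commitment of stage $M-1$ was completed, so $L_{M-1}\le n$. By (8),
$$\Gamma_{M-1}\le(C+3\delta)\ln n,\qquad\text{and hence}\qquad M^4/\ln M=O(\ln n).$$
The tests before stage $2I$ cost $O(I^5)$. All estimation steps, the remaining short tests and test $M$ together cost $O(M^{7/2}\ln M)=O((\ln n)^{9/10})$.

Adding Lemma 6, the expected cost of the first $n$ clicks is at most
$$(C+3\delta)\ln n+O\big(1+(\ln n)^{9/10}\big),$$
uniformly over adversaries and horizons. Divide by $\ln Q$, let $Q\to\infty$, and then let $\delta\downarrow0$. ∎

Neither constant can be improved.

**Theorem 3 (Matching Lower Bounds).** Let $\theta\in\Theta$ have a unique best arm. Every consistent policy satisfies
$$\liminf_{Q\to\infty}\frac{R(\theta,Q)}{\ln Q}\ge C_0(\theta),\qquad\liminf_{Q\to\infty}\frac{R_q(\theta,Q)}{\ln Q}\ge C_q(\theta)\quad\text{for every }q\in(0,1).$$

*Proof.* We use the change of measure of [2], [3]. Fix $c\in[0,1)$ and take Bernoulli rewards with constant demand $q$. If $c>0$, let $q=c$ and $T=\lfloor Q/q\rfloor$. If $c=0$, let $T=\lceil Q^2\rceil$ and $q=Q/T$. In both cases $q\to c$ and $Q-1\le qT\le Q$.

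Let $T_a$ be the number of pulls of arm $a$, and put $w_a=q\,\mathbb E_\theta T_a/\ln Q$ for $a\ne a^*$. The regret divided by $\ln Q$ equals $\sum_{a\ne a^*}w_a\Delta_a$. We may assume its lower limit is finite. Pass to a subsequence that attains this limit and along which $w\to w^\circ$.

Fix $\lambda\in\mathrm{Alt}(a^*)$ and put $y=\lambda/\lambda_{a^*}$. Suppose every $d_c(\theta_a,y_a)$ is finite. Then $q/\lambda_{a^*}\le1$ for large $Q$. So the means $qy_a$ arise from $\lambda$ under a legal constant demand, with total at most $Q/\lambda_{a^*}$.

Let $E=\{T_{a^*}\le T/2\}$. The sum $\sum_tq_t\Delta_{A_t}$ is $\Omega(Q)$ on $E$ under $\theta$, and the corresponding sum is $\Omega(Q)$ on $E^c$ under $\lambda$. Consistency therefore gives
$$\Pr\nolimits_\theta(E)+\Pr\nolimits_\lambda(E^c)\le Q^{-1+o(1)}.$$
The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$. Combining it with the chain rule for bandit histories [18, Theorem 14.2 and Lemma 15.1],
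$$1-o(1)\le\frac1{\ln Q}\sum_a\mathbb E_\theta T_a\,\mathrm{kl}(q\theta_a,qy_a)=\sum_{a\ne a^*}w_a\,d_q(\theta_a,y_a).$$
Since $d_q(\theta_a,y_a)\to d_c(\theta_a,y_a)$, we get $\sum_{a\ne a^*}w_a^\circ d_c(\theta_a,y_a)\ge1$.

A constraint of (1) that contains an infinite divergence holds for every positive weight vector. So adding any $\zeta>0$ to every entry of $w^\circ$ makes it feasible. Let $\zeta\downarrow0$. ∎

**Remark.** In the unstructured problem, Lemma 2 gives
$$C_0(\theta)=\sum_{a\ne a^*}\frac{\Delta_a}{\Delta_a+\theta_a\ln\theta_a},\qquad C_q(\theta)=\sum_{a\ne a^*}\frac{q\Delta_a}{\mathrm{kl}(q\theta_a,q)},$$
with $0\ln0=0$. The second expression is the Lai–Robbins constant, which is optimal even among policies designed only for stationary bandits. It tends to the first as $q\downarrow0$. So an adaptive adversary can do no more harm, to first order, than a small constant demand.

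The order $\sqrt{KQ}$ is also optimal in the unstructured problem for $Q\ge K$, because stationary Bernoulli bandits with $T\ge K$ rounds force regret $\Omega(\sqrt{KT})$ [19].

Structure can reduce the constant substantially. If $\Theta$ consists of unimodal vectors on a line, every alternative makes a neighbor of $a^*$ at least as good as $a^*$. Then $C_0(\theta)$ is at most the sum of the terms for its two neighbors, whatever $K$ is.

## 7 Conclusion

We determined the optimal logarithmic regret of bandits with adversarial scaling, for every class of quality vectors and every instance with a unique best arm. One policy attains it, is asymptotically optimal under every constant demand in $(0,1)$, and has worst-case regret $O(\sqrt{KQ})$.

The lower-order terms in Theorem 2 are large. Algorithm 1 needs only a one-dimensional normalization per click, but we make no efficiency claim for the design and scoring steps of Algorithm 2 on a general class. Sharp finite-time bounds, efficient implementations for specific classes, and extensions to resource constraints remain open.
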